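# Minimax Bias of Black-Box Corrections Based on a Fixed Number of Simulated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indirect inference and the iterative bootstrap correct an initial estimator by recomputing it on $H$ simulated samples of size $n$ whose seeds are held fixed. We ask how small the bias can be made by any procedure that knows the model only through these $H$ random functions. Let $H$ and the dimension be fixed, the simulator smooth and the binding function invertible. Suppose that the cumulants of the initial estimator decay like those of a sample mean and that its bias is $\mathcal O(n^{-\beta})$, with $0\le\beta\le1$. We show that the minimax bias is then of exact order $n^{-\max\{H,(H+1)\beta\}}$. For inconsistent initial estimators ($\beta=0$), each simulated sample thus removes exactly one order of bias. An explicit combination of indirect inference estimators attains the rate $n^{-H}$ and keeps the variance factor $1+1/H$. If only moment bounds are assumed and $\beta\le1/2$, the minimax bias is of order $n^{-(H+1)/2}$ and the same estimator attains it. For discontinuous simulators with sufficiently smooth moments, a smoothed estimator has bias $\mathcal O(n^{-H+\varepsilon})$.

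**Keywords:** *Indirect inference; Iterative bootstrap; Generalized jackknife; Common random numbers; Lower bounds.*

## 1 Introduction

Many models are easier to simulate than to fit. One can then compute a convenient, possibly inconsistent, estimator and use simulations to remove its bias. Indirect inference (Gouriéroux et al., 1993) does so by matching the observed estimate with its average over $H$ simulated samples. Guerrier et al. (2019) compare four strategies of this kind and identify the limit of the iterative bootstrap of Kuk (1995) with indirect inference. They also state that, under a structural condition on the initial bias, the corrected estimator has bias $\mathcal O(n^{-3})$ whatever the value of $H$.

This suggests a question that does not refer to any particular strategy: *how many orders of bias can $H$ simulated samples remove, if they may be reused at any number of parameter values and combined in any way?*

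The available results concern specific estimators. The expansions of Gouriéroux et al. (2000) and Forneron and Ng (2018) show that indirect inference generally carries a simulation bias of order $1/(nH)$. The statement above therefore cannot hold as written for fixed $H$, as the example in Section 4 confirms. Kristensen and Salanié (2017) give adjustments for the leading simulation bias. Zhang et al. (2022) use the exact binding function, which corresponds to $H=\infty$, and obtain bias $\mathcal O(n^{-1})$ from an inconsistent initial estimator. From a consistent one, the nested bootstrap reaches any fixed order (Hall and Martin, 1988; Jiao and Han, 2020; Koltchinskii and Zhilova, 2021). He and Lam (2024) study optimality under a limited number of model runs, but for confidence intervals. We know of no earlier lower bound on the bias that covers all corrections based on $H$ simulated samples.

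We determine the minimax order of the bias for fixed $H$, under the smoothness and cumulant conditions of Section 2. When the initial estimator may be inconsistent, this order is $n^{-H}$.

The estimator that attains it has two classical ingredients. One is the nested bootstrap. The other is the generalized jackknife of Schucany et al. (1971), which Nowozin (2018) applied to Monte Carlo draws. Bootstrapping an indirect inference estimator in the usual way would consume at least two fresh seeds at each level. We reuse the same seeds at all levels and show that the jackknife removes the resulting dependence. The calculation runs over set partitions, as does the analysis of the nonparametric bootstrap in Schäfer (2024).

The lower bound starts from the observation of Halmos (1946) that an expectation based on $H$ draws is a polynomial of degree $H$ in their law. Two further steps are needed. The observed sample is one more draw, and we cancel its contribution by randomizing the true parameter. We then average over models, which gains a last factor of $n$.

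Section 2 defines the estimators and Section 3 states the main results. Section 4 gives an example with exact biases, and Section 5 treats discrete data. The proofs are in Appendices A to E.

## 2 Mathematical Setup

Let $\Theta\subset\mathbb R^p$ be compact and convex, translated so that $0$ is an interior point, and let $\Theta_r$ be its closed $r$-neighbourhood. A *simulator* is a jointly measurable random function $\hat\pi:\Theta_1\to\mathbb R^p$. Its value $\hat\pi(\theta)$ is the initial estimator computed on the sample of size $n$ that one random seed generates under $\theta$. Suppressing $n$, we write
$$\pi(\theta)=\mathbb E[\hat\pi(\theta)],\qquad v(\theta)=\hat\pi(\theta)-\pi(\theta),\qquad \sigma_\alpha(\theta)=\mathbb E[v(\theta)^\alpha],$$
where $\alpha$ is a multi-index. Let $\hat\pi_h=\pi+v_h$, $h=0,\dots,H$, be independent copies of $\hat\pi$. The observed estimate is $X=\hat\pi_0(\theta_0)$, with $\theta_0\in\Theta$.

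An *$H$-seed estimator* is any measurable, possibly randomized, function of $X$ and of the entire functions $\hat\pi_1,\dots,\hat\pi_H$. It may depend on $n$ and on the constants in the assumptions below, but not otherwise on the law of $\hat\pi$. Strategies 1, 3 and 4 of Guerrier et al. (2019) are of this form. Analytical corrections are not.

For a map $g$ on $\Theta_1$, let $g^{-1}(x)$ be the solution of $g(\theta)=x$ if there is exactly one, and $0$ otherwise. For nonempty $S\subset\{1,\dots,H\}$, put
$$\bar\pi_S=\frac1{|S|}\sum_{h\in S}\hat\pi_h,\qquad \hat\theta_S=\bar\pi_S^{-1}(X).$$
We drop the subscript when $S=\{1,\dots,H\}$, so that $\hat\theta$ is the indirect inference estimator, Strategy 1 of Guerrier et al. (2019). The generalized jackknife of a family $(T_S)$ is
$$\mathcal J[T]=\frac1{H!}\sum_{S\neq\emptyset}(-1)^{H-|S|}\,|S|^H\,T_S. \tag{1}$$
We continue their numbering of strategies.

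**STRATEGY 5:** Starting from $\hat\theta_S$ for $k=0$, define for $h_1,\dots,h_k\in S$
$$\hat\theta_S^{(h_1,\dots,h_k)}=\bar\pi_S^{-1}\Big[\hat\pi_{h_k}\big(\hat\theta_S^{(h_1,\dots,h_{k-1})}\big)\Big].$$
The jackknifed indirect estimator is $\check\theta=\mathcal J[T]$, where
$$T_S=\sum_{k=0}^{H-1}(-1)^k\binom H{k+1}\frac1{|S|^k}\sum_{h_1,\dots,h_k\in S}\hat\theta_S^{(h_1,\dots,h_k)}. \tag{2}$$

Each term of (2) solves an ordinary indirect inference problem, and no new seed is drawn. For $H=2$ and one-to-one paths,
$$\check\theta=4\hat\theta-\hat\theta^{(1)}-\hat\theta^{(2)}-\tfrac12\big(\hat\theta_{\{1\}}+\hat\theta_{\{2\}}\big).$$

**STRATEGY 6:** Let $X^{(0)}=X$ and $X^{(k)}=\hat\pi_k(X^{(k-1)})$, each being replaced by $0$ if it falls outside $\Theta_1$. Define
$$\check\theta_B=\sum_{k=0}^H(-1)^k\binom{H+1}{k+1}X^{(k)}.$$
This is the known nested bootstrap, computed along a single chain.

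The assumptions involve an exponent $\beta\in[0,1]$, an integer $R$ and a constant $L$. All bounds are required on $\Theta_1$.

**ASSUMPTION 1:** *$\|\pi-\mathrm{id}\|_{C^R}\le Ln^{-\beta}$ and $|\pi(\theta)-\pi(\theta')|\ge|\theta-\theta'|/L$.*

**ASSUMPTION 2:** *For $2\le j\le R$, the joint cumulant of any $j$ coordinates of $v$, evaluated at any $j$ points, is at most $Ln^{1-j}$ in absolute value. Repetitions are allowed.*

**ASSUMPTION 3:** *$\|\sigma_\alpha\|_{C^R}\le L/n$ for $2\le|\alpha|\le R$.*

**ASSUMPTION 4:** *The paths of $v$ are $C^R$. The bound of Assumption 2 also holds when any of the $j$ variables are replaced by partial derivatives of order at most $R$.*

With $\beta=0$, Assumption 1 allows an unknown nonlinear asymptotic bias. Assumption 2 is the cumulant condition that underlies Edgeworth expansions. Assumptions 2 to 4 hold, for example, for a smooth function of a mean of $n$ independent terms that are bounded together with their derivatives in $\theta$. This follows from a Taylor expansion and Lemma 1 in Appendix A.

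Throughout, $H$ and $p$ are fixed, $R$ is sufficiently large given $(H,p)$, and $L$ is sufficiently large given $(R,H,\Theta)$. All $\mathcal O$ terms are uniform over $\theta_0\in\Theta$ and over the simulators that satisfy the stated assumptions.

## 3 Statistical Properties of Corrections Based on $H$ Seeds

Let $K$ be the Jacobian matrix of $\pi$ at $\theta_0$, and let $\Sigma_n=K^{-1}\operatorname{var}\{v(\theta_0)\}K^{-T}$, which is $\mathcal O(n^{-1})$. Theorem 1 shows that Strategy 5 removes $H$ orders of bias and has the first order variance of indirect inference. It is proved in Appendix B.

**THEOREM 1:** *Under Assumptions 1 to 4, for any $\beta\in[0,1]$,*
$$\mathbb E[\check\theta]=\theta_0+\mathcal O(n^{-H}),\qquad \operatorname{var}(\check\theta)=\Big(1+\frac1H\Big)\Sigma_n+\mathcal O(n^{-2}),$$
*and $\mathbb E|\check\theta-\hat\theta|^2=\mathcal O(n^{-2})$.*

The next bound is essentially known (Hall and Martin, 1988; Koltchinskii and Zhilova, 2021). Appendix B proves it under our assumptions.

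**PROPOSITION 1:** *Under Assumptions 1 to 3 with $\beta\ge1/2$, $\mathbb E[\check\theta_B]=\theta_0+\mathcal O(n^{-(H+1)\beta})$.*

The *minimax bias* of a class of simulators is
$$\inf_T\ \sup_{\hat\pi,\ \theta_0\in\Theta}\big|\mathbb E[T]-\theta_0\big|.$$
The infimum is over all $H$-seed estimators, with no restriction on their variance, and the bias is infinite if $T$ is not integrable. Our main result, proved in Appendix C, is that the better of the two bounds above cannot be improved.

**THEOREM 2:** *Let $\gamma=\max\{H,(H+1)\beta\}$. There are constants $0<c<C$ such that, for all large $n$, the minimax bias of the class defined by Assumptions 1 to 4 lies between $cn^{-\gamma}$ and $Cn^{-\gamma}$. The lower bound already holds over a finite-dimensional family of scale models with independent and identically distributed observations.*

Knowing that the initial bias is $\mathcal O(n^{-\beta})$ therefore does not improve the rate unless $\beta>H/(H+1)$. Knowing that it is $\mathcal O(n^{-1})$ is worth exactly one more seed.

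Assumption 3 of Guerrier et al. (2019) describes a smaller class of bias functions. With uniform constants, it reads
$$\pi(\theta)-\theta=c_n+\frac{A\theta}n+\frac{D(\theta,\theta)}{n^2}+\frac{r(\theta)}{n^3}, \tag{3}$$
where $|c_n|\le Ln^{-\beta}$, and the matrix $A$, the bilinear map $D$ and the function $r$ are bounded by $L$. The following corollary, also proved in Appendix C, gives the number of seeds that a third order correction requires in this class.

**COROLLARY 1:** *Consider the simulators that satisfy Assumptions 1 to 4 and (3). An $H$-seed estimator with bias uniformly $\mathcal O(n^{-3})$ exists if and only if $H\ge3$, or $H=2$ and $\beta=1$.*

**REMARK A:** *Suppose that the estimator may use, besides $X$, the raw simulated samples of any sizes generated from the $H$ seeds. This covers Strategy 2 of Guerrier et al. (2019). If the models may contain one observation whose law differs from that of the others, the worst-case bias is still at least $cn^{-(H+1)}$. See the end of Appendix C.*

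Assumption 2 says that the initial estimator is close to Gaussian. Without it, each further order costs two seeds. The proof is in Appendix D.

**THEOREM 3:** *Let $\beta\le1/2$. Consider the simulators with $C^R$ paths that satisfy Assumptions 1 and 3 and $\mathbb E|\partial^\alpha v(\theta)|^R\le Ln^{-R/2}$ for $|\alpha|\le R$. The minimax bias of this class is of exact order $n^{-(H+1)/2}$, and $\check\theta$ attains this order.*

## 4 A Simple Example

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\theta)$ with $n>2$, and let $\hat\pi=an^{-1}\sum_i x_i^2$. The factor $a>0$ is not known to the correction procedure. We solve all equations on $(0,\infty)$. Restricting them to a compact interval around $\theta_0$ changes the expectations by exponentially small amounts.

Here $\hat\pi_h(\theta)=\theta Y_h$ with $Y_h\sim a\chi^2_n/n$. Hence $\hat\theta_S=X/\bar Y_S$, whose mean is $\theta_0/\{1-2/(n|S|)\}$, and
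$$\mathbb E[\hat\theta]-\theta_0=\frac{2\theta_0}{nH-2}.$$
A similar calculation appears in Forneron and Ng (2018). With $a=1+1/n$, the assumptions of Guerrier et al. (2019) hold, so their Theorem 1 needs an additional term of order $1/(nH)$.

For Strategy 5 we have $\hat\theta_S^{(h_1,\dots,h_k)}=\hat\theta_S\prod_i(Y_{h_i}/\bar Y_S)$, so that $T_S=\hat\theta_S$. By (1), $\mathbb E[\check\theta]/\theta_0$ is the value at $0$ of the polynomial that interpolates $x\mapsto(1-2x/n)^{-1}$ at $1,1/2,\dots,1/H$. The divided difference formula for the interpolation error gives
$$\mathbb E[\check\theta]-\theta_0=(-1)^{H+1}\,\theta_0\prod_{m=1}^H\frac2{nm-2}.$$

| $H$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Strategy 1 | $0.25$ | $0.111$ | $0.0714$ | $0.0526$ | $0.0417$ |
| Strategy 5 | $0.25$ | $-0.0278$ | $1.98\cdot10^{-3}$ | $-1.04\cdot10^{-4}$ | $4.35\cdot10^{-6}$ |

TABLE 1: *Exact relative biases for $n=10$.*

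At this sample size, Strategy 1 needs $H=101$ to match the bias that Strategy 5 has with $H=3$.

## 5 Application to Models with Discrete Responses

With discrete data, the paths of $\hat\pi$ are piecewise constant and Assumption 4 fails. The other assumptions can still hold.

Suppose that each of $n$ independent, identically distributed units shows one of finitely many response patterns, with smooth probabilities $q(\theta)$, as in a latent variable model with ordinal responses. Let $\hat\pi=g(\hat q)$ be a smooth function of the pattern frequencies, with $g\circ q$ bi-Lipschitz. Assumption 2 follows from a Taylor expansion of $g$ and Lemma 1. For smooth $\phi$, the expectation $\mathbb E[\phi(\hat q)]$ is a Bernstein polynomial in $q$, and it differs from $\phi(q)$ by $\mathcal O(n^{-1})$ in every $C^k$ norm. Taking $\phi=g^\alpha$ gives Assumption 1, with $\beta=0$, and Assumption 3 for large $n$.

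For such models we smooth the simulated moments over $\theta$. Given a smooth one-to-one map $\pi$ and functions $\sigma=(\sigma_\alpha)$, define
$$\mathcal Dg=\sum_{2\le|\alpha|<2H}\frac{\sigma_\alpha\circ\pi^{-1}}{\alpha!}\,\partial^\alpha g,\qquad \Psi(x;\pi,\sigma)=\sum_{k=0}^{H-1}\big\{(-\mathcal D)^k\pi^{-1}\big\}(x).$$
Let $\kappa$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1$ to $s-1$. Put $\kappa_b=b^{-p}\kappa(\cdot/b)$.

**STRATEGY 7:** On $\Theta_{1/2}$, let
$$\tilde\pi_S=\kappa_b*\bar\pi_S,\qquad \tilde\sigma_{\alpha,S}=\kappa_b*\frac1{|S|}\sum_{h\in S}(\hat\pi_h-\bar\pi_S)^\alpha.$$
Set $\tilde T_S=\Psi(X;\tilde\pi_S,\tilde\sigma_S)$, replaced by $0$ if it is undefined or outside $\Theta_1$. The estimator is $\check\theta_D=\mathcal J[\tilde T]$.

Bruins et al. (2018) also combine smoothing with extrapolation. They smooth the simulated responses and extrapolate in the bandwidth, whereas we extrapolate in the number of seeds. The next result is proved in Appendix E.

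**THEOREM 4:** *For every $\varepsilon>0$ there are $\zeta>0$, $s$ and $R$ such that, with $b=n^{-\zeta}$ and under Assumptions 1 to 3,*
$$\mathbb E[\check\theta_D]=\theta_0+\mathcal O(n^{-H+\varepsilon}).$$
*If also $n\,\mathbb E|v(\theta)-v(\theta')|^2\le L(|\theta-\theta'|+n^{-1})$, then $\operatorname{var}(\check\theta_D)=(1+1/H)\Sigma_n+o(n^{-1})$.*

In the example above, the extra condition holds if a simulated unit changes its pattern between $\theta$ and $\theta'$ with probability $\mathcal O(|\theta-\theta'|)$. By Theorem 2, the exponent $H$ cannot be increased when $\beta\le H/(H+1)$. We do not know whether $\varepsilon$ can be removed.

## 6 Conclusions

When a model is accessed only through simulation, the number of seeds limits the order of the bias as well as the variance. Table 2 summarizes the results.

| Estimator | Conditions | Bias bound | Optimal order? |
|---|---|---|---|
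| Strategy 1 | Assumptions 1–4 | $n^{-1}$ | Not for $H\ge2$ |
| Strategy 5 | Assumptions 1–4 | $n^{-H}$ | Yes, if $\beta\le H/(H+1)$ |
| Strategy 5 | Those of Theorem 3 | $n^{-(H+1)/2}$ | Yes |
| Strategy 6 | Assumptions 1–3, $\beta\ge1/2$ | $n^{-(H+1)\beta}$ | Yes, if $\beta\ge H/(H+1)$ |
| Strategy 7 | Assumptions 1–3 | $n^{-H+\varepsilon}$ | Up to $\varepsilon$, if $\beta\le H/(H+1)$ |

TABLE 2: *Worst-case biases for fixed $H$ and $p$.*

These results count seeds rather than evaluations of the simulator. The number of equations in (2) grows quickly with $H$, so Strategy 5 is intended for small $H$. The lower bounds treat $H$ as a strict limit and do not apply to procedures that occasionally draw more seeds.

## Appendix A: Preliminary Lemmas

The proofs of the upper bounds use finitely many derivatives and moments, and $R$ is taken larger than all their orders.

**LEMMA 1:** *Consider centred variables whose joint cumulants of order $j$ are $\mathcal O(n^{1-j})$. Their moments of even order $q$ are $\mathcal O(n^{-q/2})$. The joint cumulant of any $j$ monomials in these variables is $\mathcal O(n^{1-j})$.*

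*Proof.* A moment is the sum, over partitions of its factors, of the products of the cumulants of the blocks. Singletons contribute zero, so at most $q/2$ blocks occur. This gives the first claim.

By Leonov and Shiryaev (1959), the joint cumulant of $j$ products is the same sum, restricted to the partitions that connect the $j$ products. A block of size $k$ contributes $\mathcal O(n^{1-k})$ and meets at most $k$ products. Connectedness therefore forces $\sum(k-1)\ge j-1$, where the sum is over the blocks. ∎

**LEMMA 2:** *Under Assumption 2, let $Y_1,\dots,Y_r$ be monomials in the values of $v$ at fixed points. Under Assumption 4, derivatives are also allowed. Let $\bar Y_{a,S}$ be the average of $Y_a$ over the seeds in $S$. Then, uniformly in the points,*
$$\mathbb E\,\mathcal J\Big[\prod_{a=1}^r\bar Y_{a,S}\Big]=\prod_{a=1}^r\mathbb E[Y_a]+\mathcal O(n^{-H}).$$

*Proof.* Let $|S|=m$. A joint cumulant of $j$ averages equals $m^{1-j}$ times the cumulant for one seed. Summing over the partitions $\rho$ of $\{1,\dots,r\}$ gives
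$$\mathbb E\prod_a\bar Y_{a,S}=\sum_\rho m^{-(r-|\rho|)}\prod_{I\in\rho}\operatorname{cum}(Y_a:a\in I). \tag{4}$$
This is a polynomial in $1/m$ with constant term $\prod_a\mathbb E[Y_a]$. By Lemma 1, the coefficient of $m^{-\ell}$ is $\mathcal O(n^{-\ell})$. The operator $\mathcal J$ replaces $m^{-\ell}$ by
$$\frac1{H!}\sum_{m=1}^H(-1)^{H-m}\binom Hm m^{H-\ell},$$
which equals $1$ for $\ell=0$ and $0$ for $1\le\ell<H$. ∎

**LEMMA 3:** *Let Assumption 1 hold, and fix $k\ge0$ and $J\ge2$. For a vector $z$ and $C^J$ functions $w,w_1,\dots,w_k$ on $\Theta_1$, let $\eta$ be the largest of $|z|$ and their $C^J$ norms. Define*
$$\vartheta_0=(\pi+w)^{-1}\{\pi(\theta_0)+z\},\qquad \vartheta_i=(\pi+w)^{-1}\{(\pi+w_i)(\vartheta_{i-1})\}.$$
*Then $\vartheta_k=P_k(z,w,w_1,\dots,w_k)+\mathcal O(\eta^J)$. Here $P_k$ is a polynomial of degree less than $J$ in $z$ and in the values and derivatives of the functions at $\theta_0$. Its coefficients are bounded and depend only on $\pi$ and $\theta_0$. Its terms of degree at most one are*
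$$\theta_0+K^{-1}\Big[z-w(\theta_0)+\sum_{i=1}^k(w_i-w)(\theta_0)\Big]. \tag{5}$$

*Proof.* Suppose first that $\eta\le\eta_0$, a small constant. Multiply $z,w,w_1,\dots,w_k$ by $t\in[0,1]$ and call the resulting points $\vartheta_i(t)$.

Since $\Theta_1$ is convex, $\pi+tw$ satisfies the lower Lipschitz bound with constant $1/(2L)$. It is thus one-to-one, and its Jacobian has a bounded inverse. Its image contains the ball of radius $1/(2L)$ around its value at $\theta_0$. All the equations therefore have unique solutions, which lie within $\mathcal O(\eta)$ of $\theta_0$.

By the implicit function theorem, $\vartheta_k(t)$ is $C^J$ and its $j$th derivative is $\mathcal O(\eta^j)$. At $t=0$ all the points equal $\theta_0$, so the $j$th derivative at $0$ is a homogeneous polynomial of degree $j$ of the stated kind. Taylor's formula in $t$ gives the expansion, and one differentiation gives (5).

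If $\eta>\eta_0$, the bound holds because $\vartheta_k$ is bounded and $P_k$ has degree less than $J$. ∎

The last lemma is a local form of the Neumann series argument for the nested bootstrap (see Jiao and Han, 2020; Koltchinskii and Zhilova, 2021).

**LEMMA 4:** *Let $(\theta^{(k)})$ be a Markov chain on $\Theta_1$ with $\theta^{(0)}=\theta_0$, and let $\Delta(\theta)$ be its increment from $\theta$. Let $J\ge1$ and $n^{-1}\le\delta\le1$. Suppose that, for $|\theta-\theta_0|\le1/2$ and $1\le|\alpha|<2J$,*
$$\mathbb E|\Delta(\theta)|^{2J}=\mathcal O(n^{-J}),\qquad \mathbb E[\Delta(\theta)^\alpha]=\delta q_\alpha(\theta)+\mathcal O(n^{-J}),$$
*where the $q_\alpha$ are bounded in $C^{2J^2}$. Then*
$$\sum_{k=0}^{J-1}(-1)^k\binom J{k+1}\mathbb E[\theta^{(k+1)}]=\theta_0+\mathcal O(\delta^J).$$

*Proof.* Let $Q$ be the transition operator. The left side equals $\theta_0-\{(I-Q)^J\mathrm{id}\}(\theta_0)$. Put
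$$f_0=\mathrm{id},\qquad f_{j+1}=\sum_{1\le|\alpha|<2J}\frac{q_\alpha\,\partial^\alpha f_j}{\alpha!},$$
so that $f_j$ is bounded in $C^{2J(J-j)}$. We claim that
$$(Q-I)^j\mathrm{id}=\delta^jf_j+\mathcal O(n^{-J})$$
on the ball $N_j$ of radius $2^{-j-1}$ around $\theta_0$.

This is clear for $j=0$. Assume it for some $j<J$. By Markov's inequality, a step from $N_{j+1}$ leaves $N_j$ with probability $\mathcal O(n^{-J})$, and $(Q-I)^j\mathrm{id}$ is bounded on $\Theta_1$. A Taylor expansion of $f_j$ with remainder $\mathcal O(|\Delta|^{2J})$ then gives the claim for $j+1$. The case $j=J$ proves the lemma. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Apply Lemma 3 with $J=2H$, $z=v_0(\theta_0)$, $w=\bar v_S$ and $w_i=v_{h_i}$. Then $\vartheta_k=\hat\theta_S^{(h_1,\dots,h_k)}$. Assumption 4, Lemma 1 and the Sobolev embedding $W^{J+1,q}\subset C^J$ give $\mathbb E[\eta^q]=\mathcal O(n^{-q/2})$ for even $q>p$. The remainder in Lemma 3 is therefore $\mathcal O(n^{-H})$ in $L^1$.

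Average $P_k$ over $(h_1,\dots,h_k)\in S^k$. Each monomial becomes a monomial in $z$ times a product of averages over $S$, with a coefficient that does not depend on $S$. Since $z$ is independent of the seeds, Lemma 2 applies. After applying $\mathbb E\mathcal J$, we may thus replace every average by its expectation, at a cost of $\mathcal O(n^{-H})$.

This replacement sets $w$ to zero and treats $w_1,\dots,w_k$ as independent copies $v_1',\dots,v_k'$ of $v$. Hence
$$\mathbb E[\check\theta]=\sum_{k=0}^{H-1}(-1)^k\binom H{k+1}\mathbb E\big[P_k(z,0,v_1',\dots,v_k')\big]+\mathcal O(n^{-H}).$$
By Lemma 3 again, the $k$th expectation equals $\mathbb E[\theta^{(k+1)}]+\mathcal O(n^{-H})$. Here $(\theta^{(k)})$ is the Markov chain that starts at $\theta_0$ and moves from $\theta$ to $\pi^{-1}\{\pi(\theta)+v(\theta)\}$.

We check the conditions of Lemma 4 for this chain. Let $|\theta-\theta_0|\le1/2$. Then $|\Delta(\theta)|\le C|v(\theta)|$. By Taylor's formula, $\Delta(\theta)^\alpha$ is a polynomial in $v(\theta)$ without constant term, plus $\mathcal O(|v(\theta)|^{2H})$. Its coefficients are functions of $\theta$ bounded in $C^{2H^2}$. The linear terms have mean zero, and the other terms are controlled by Assumption 3. Lemma 4 with $J=H$ and $\delta=1/n$ now gives the bias bound.

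For the variance, use Lemma 3 with $J=3$. The sum over $i$ in (5) averages to zero over $S^k$. The weights in (2) sum to one. Also $\mathcal J[1]=1$ and, by symmetry, $\mathcal J[\bar v_S]=\bar v$. Both $\check\theta$ and $\hat\theta$ therefore have the form
$$\theta_0+K^{-1}\{v_0(\theta_0)-\bar v(\theta_0)\}+Z_2+Z_3,$$
where $Z_2$ is a quadratic form in the centred variables and $\|Z_3\|_{L^2}=\mathcal O(n^{-3/2})$.

The linear term has variance $(1+1/H)\Sigma_n$. Its covariance with $Z_2$ is a combination of third cumulants, so it is $\mathcal O(n^{-2})$. Since $\|Z_2\|_{L^2}=\mathcal O(n^{-1})$, the two remaining claims follow. ∎

*Proof of Proposition 1.* The sequence $\theta_0,X^{(0)},X^{(1)},\dots$ is a Markov chain. For large $n$ and $|\theta-\theta_0|\le1/2$, its increment equals $\pi(\theta)-\theta+v(\theta)$ unless $|v(\theta)|>1/4$. With $J=H+1$, this event contributes $\mathcal O(n^{-J})$ to the moments in Lemma 4. Since $\beta\ge1/2$, we have $\mathbb E|\Delta|^{2J}=\mathcal O(n^{-J})$.

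Every nonzero term in the binomial expansion of $\mathbb E[(\pi-\mathrm{id}+v)^\alpha]$ either contains a factor $\pi-\mathrm{id}$ or is $\sigma_\alpha$ with $|\alpha|\ge2$. It is therefore $\mathcal O(n^{-\beta})$ in $C^R$. Apply Lemma 4 with $\delta=n^{-\beta}$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

The upper bound follows from Theorem 1 if $\beta\le H/(H+1)$, and from Proposition 1 otherwise.

For the lower bound we take $p=1$. In higher dimension, let the simulator return the other coordinates unchanged. Fix $M\ge1$ and put $f(u)=M(e^{u/M}-1)$. Theorem 2 needs only $M=1$, and the general case serves for Corollary 1. A real random variable $W$ defines the simulator
$$\hat\pi(\theta)=\theta+(1+\theta/M)f(W),\qquad\text{for which}\qquad \hat\pi\{f(u)\}=f(u+W). \tag{6}$$
Since $0\le f(u)\le e^u-1$ for $u\ge0$, there is a $u_0>0$, independent of $M$, with $f([0,2u_0])\subset\Theta$.

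For $i=0,\dots,H+1$, let
$$s_i=\frac i{3(H+1)},\qquad \omega_i=(-1)^i\binom{H+1}i,$$
and let the $B_i$ be independent Bernoulli$(s_i)$ variables, independent of $W$. The weights $\omega_i$ annihilate every polynomial in $s_i$ of degree at most $H$.

**Step 1: an exact identity.**

**LEMMA 5:** *Let $\delta>0$ and $U_i=\delta\sum_{j\ne i}B_j$. Let $T$ be an integrable $H$-seed estimator. Let $d_i(u)$ be its bias at $\theta_0=f(u)$ for the simulator (6) defined by $W+\delta B_i$. Then*
$$\sum_{i=0}^{H+1}\omega_i\,\mathbb E[d_i(u+U_i)]=-(H+1)!\,Me^{u/M}y^{H+1},\qquad y=\frac{e^{\delta/M}-1}{3(H+1)}. \tag{7}$$

*Proof.* For the $i$th simulator, draw the true value at random as $\theta_0=f(u+U_i)$, independently of all seeds. By (6), $X$ then has the law of
$$f\Big(u+W+\delta\sum_{j=0}^{H+1}B_j\Big),$$
which does not depend on $i$.

The $H$ simulated functions are independent of $X$. Each has the mixture law $(1-s_i)F_0+s_iF_1$, where $F_0$ and $F_1$ do not depend on $i$. The overall expectation of $T$ is thus one polynomial of degree at most $H$, evaluated at $s_i$. Consequently
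$$\sum_i\omega_i\,\mathbb E[d_i(u+U_i)]=-\sum_i\omega_i\,\mathbb E[f(u+U_i)].$$
Since $\mathbb E[e^{\delta B_j/M}]=1+jy$,
$$\mathbb E[f(u+U_i)]=Me^{u/M}\,\frac{\prod_{j=0}^{H+1}(1+jy)}{1+iy}-M.$$
The partial fraction identity
$$\sum_{i=0}^{H+1}\frac{\omega_i}{1+iy}=\frac{(H+1)!\,y^{H+1}}{\prod_{j=0}^{H+1}(1+jy)}$$
now gives (7). ∎

**Step 2: a family in which adding $B_i/n$ is a small change of parameters.** For $\lambda\in\Lambda=[0,1/(H+2)]^{H+2}$, let
$$G_\lambda(x)=\frac1{2-x}\prod_{i=0}^{H+1}(1-s_i+s_ix)^{\lambda_i}.$$
For $k\ge1$, the coefficient of $x^k$ in $\log G_\lambda$ is
$$\frac1k\Big\{2^{-k}-\sum_i\lambda_i\Big(\frac{-s_i}{1-s_i}\Big)^k\Big\}.$$
It is nonnegative, because $s_i/(1-s_i)\le1/2$ and $\sum_i\lambda_i\le1$. As $G_\lambda(1)=1$, the function $G_\lambda$ generates a compound Poisson law on the nonnegative integers. Its mean is $1+\sum_i\lambda_is_i$. Its tails are exponential uniformly in $\lambda$, since $G_\lambda(3/2)\le7/3$.

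Let $\xi_1,\dots,\xi_n$ be independent with this law. For $0\le\mu\le2n^{-\beta}$, put
$$W_{\mu,\lambda}=\mu+\frac1n\sum_{k=1}^n(\xi_k-\mathbb E\xi_k).$$
For $M=1$, the simulator (6) is the geometric mean, minus one, of the independent observations $(1+\theta)\exp(\mu+\xi_k-\mathbb E\xi_k)$. These are the scale models of the theorem.

Let $e_i$ be the $i$th unit vector. The identity $G_{\lambda+e_i/n}^n(x)=G_\lambda^n(x)(1-s_i+s_ix)$ shows that
$$W_{\mu,\lambda}+B_i/n\ \overset{d}{=}\ W_{\mu+s_i/n,\ \lambda+e_i/n}. \tag{8}$$

We next check the assumptions, for large $n$ and uniformly in $(\mu,\lambda,M)$. We have
$$\pi(\theta)-\theta=(1+\theta/M)\,\mathbb E f(W),\qquad v(\theta)=(1+\theta/M)\{f(W)-\mathbb Ef(W)\}. \tag{9}$$
The inequalities $w\le f(w)\le w+w^2e^{|w|}$ give $0\le\mathbb Ef(W)\le Cn^{-\beta}$. This proves Assumption 1.

Every derivative of $f$ of positive order is bounded by $e^{|w|}$. So $f(W)$ is a polynomial in $W-\mu$ of degree less than $2R$, with bounded coefficients, plus a remainder that is $\mathcal O(n^{-R})$ in $L^R$. The $j$th cumulant of $W-\mu$ is $\mathcal O(n^{1-j})$ for every $j$. By Lemma 1, the same bound holds for $f(W)$ when $2\le j\le R$. Together with (9), this gives Assumptions 2 to 4.

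**Step 3: averaging over the family.** Let $d(u,\mu,\lambda)$ be the bias of $T$ at $\theta_0=f(u)$. Let $d^*$ be the supremum of $|d|$ over $[0,2u_0]\times[0,2n^{-\beta}]\times\Lambda$, which we may assume finite. The function $d$ is measurable, since the expectation is a countable sum over the values of the $\xi$'s.

Take $\delta=1/n$ in Lemma 5 and use (8). For large $n$, $u\in[0,u_0]$, $\mu\in[0,n^{-\beta}]$ and $\lambda\in\Lambda/2$, this gives
$$\sum_i\omega_i\,\mathbb E\big[d(u+U_i,\ \mu+s_i/n,\ \lambda+e_i/n)\big]\le-cM^{-H}n^{-(H+1)}. \tag{10}$$

Integrate (10) against a product probability measure. Take $u$ uniform on $[0,u_0]$ and $\lambda$ uniform on $\Lambda/2$. Give $\mu$ the density $\varphi_n(\mu)=n^\beta\varphi(n^\beta\mu)$, where $\varphi$ is a fixed smooth density on $\mathbb R$ supported in $[0,1]$.

The shifts $U_i$ and $e_i/n$ move the two uniform laws by $\mathcal O(1/n)$ in total variation. Removing them changes the integral by at most $Cd^*/n$. What remains is
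$$\int\bar d(\mu)\sum_i\omega_i\,\varphi_n(\mu-s_i/n)\,\mathrm d\mu,$$
where $\bar d$ is the average of $d$ over $(u,\lambda)$, so that $|\bar d|\le d^*$.

The sum is a finite difference of order $H+1$ with step less than $1/n$. Its $L^1$ norm is therefore at most
$$n^{-(H+1)}\big\|\varphi_n^{(H+1)}\big\|_1=Cn^{-(1-\beta)(H+1)}.$$
Hence
$$cM^{-H}n^{-(H+1)}\le Cd^*\big\{n^{-1}+n^{-(1-\beta)(H+1)}\big\},$$
that is,
$$d^*\ge c'M^{-H}n^{-\max\{H,(H+1)\beta\}}, \tag{11}$$
with $c'>0$ independent of $T$, $n$ and $M$. Taking $M=1$ proves Theorem 2. ∎

*Proof of Corollary 1.* Sufficiency follows from Theorem 1 and Proposition 1.

For necessity, let $\beta'=\max\{\beta,H/(H+1)\}$. Use the family above with exponent $\beta'$ and $M=n^{1-\beta'}$. By (9), the bias function is affine, with intercept $\mathcal O(n^{-\beta'})$ and slope $\mathcal O(1/n)$. Thus (3) and Assumptions 1 to 4 hold with exponent $\beta$. The bound (11) becomes $d^*\ge c'n^{-(H+\beta')}$. Finally, $H+\beta'<3$ if $H=1$, and also if $H=2$ and $\beta<1$. ∎

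*Proof of Remark A.* In the $i$th model, take the observations
$$x_k=(1+\theta)\exp\big(N_k+B_i\mathbf 1_{\{k=1\}}\big),$$
where the $N_k$ are independent standard normal variables. Let the initial estimator be the geometric mean minus one. At sample size $n$ this is (6) with $M=1$ and variable $\bar N+B_i/n$. As in Step 2, Assumptions 1 to 4 hold with $\beta=1$.

Everything simulated from one seed is a function of $(B_i,N_1,N_2,\dots)$, whose law is affine in $s_i$. The proof of Lemma 5 is therefore unchanged. With $\delta=1/n$, the identity (7) shows that the largest bias is at least $2^{-(H+1)}(H+1)!\,y^{H+1}\ge cn^{-(H+1)}$. ∎

## Appendix D: Proof of Theorem 3

The bias bound of Theorem 1 uses the cumulant conditions only to obtain moment bounds, which are now assumed, and in Lemma 2. We therefore only need to revisit (4).

By Hölder's inequality, a joint cumulant of $j\ge2$ monomials is $\mathcal O(n^{-j/2})$. It is zero if one of the monomials is constant. A partition with $r-|\rho|=\ell\ge1$ has at least $\ell+1$ elements outside its singletons. The coefficient of $m^{-\ell}$ in (4) is thus $\mathcal O(n^{-(\ell+1)/2})$.

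Since $\mathcal J$ removes the terms with $1\le\ell<H$, Lemma 2 holds with error $\mathcal O(n^{-(H+1)/2})$. All other errors remain $\mathcal O(n^{-H})$. This proves the upper bound.

For the lower bound, apply Lemma 5 with $M=1$, $W=0$, $u=0$ and $\delta=n^{-1/2}$. By (9), the $H+2$ simulators belong to the class whenever $\beta\le1/2$. By (7), the largest bias is at least $cn^{-(H+1)/2}$. ∎

## Appendix E: Proof of Theorem 4

In powers $b^{-C}$, the exponent $C$ depends only on $H$ and $p$ and may change from line to line. Let $k_0=2H^2+2H$. Given $\zeta$, take $s\ge H/\zeta$ and $R\ge s+k_0$, so that $b^s\le n^{-H}$.

**Expansion.** Put $z=v_0(\theta_0)$ and
$$w=\tilde\pi_S-\pi=(\kappa_b*\pi-\pi)+\kappa_b*\bar v_S.$$
Let $\eta$ be the largest of $|z|$ and the $C^{k_0}(\Theta_{1/2})$ norms of $w$ and $\tilde\sigma_S$.

Because the kernel has order $s$, the functions $\kappa_b*\pi-\pi$ and $\kappa_b*\sigma_\alpha-\sigma_\alpha$ are $\mathcal O(b^s)$ in $C^{k_0}$. For any integrable $g$,
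$$\|\kappa_b*g\|_{C^{k_0}}=\mathcal O(b^{-k_0-p})\int_{\Theta_1}|g|.$$
Lemma 1 and Minkowski's inequality then give $\|\eta\|_{L^q}=\mathcal O(b^{-C}n^{-1/2})$ for $q\le4H$. In the same way, the $C^{k_0}$ norm of $\tilde\sigma_S$ is $\mathcal O(b^{-C}n^{-1})$ in $L^2$.

The value $\Psi(x;\pi,\sigma)$ is a smooth function of $\pi^{-1}(x)$ and of the derivatives of $\pi$ and $\sigma$ at that point, up to order $2H^2$. Apply the proof of Lemma 3 to
$$t\mapsto\Psi\{\pi(\theta_0)+tz;\ \pi+tw,\ t\tilde\sigma_S\}.$$
This gives
$$\tilde T_S=P(z,w,\tilde\sigma_S)+\mathcal O(\eta^{2H}). \tag{12}$$
Here $P$ is a polynomial of degree less than $2H$ in $z$ and in the values and derivatives of $w$ and $\tilde\sigma_S$ at $\theta_0$. Its coefficients are bounded and do not depend on $S$.

**Bias.** Each value or derivative of $\kappa_b*\bar v_S$ or $\tilde\sigma_{\alpha,S}$ at $\theta_0$ is an integral over $\theta$ against a kernel of total mass $\mathcal O(b^{-C})$. The integrand is a polynomial in averages over $S$ of monomials in $v_h(\theta)$, with coefficients that do not depend on $S$.

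Lemma 2 is uniform in the points, so it can be applied under the integrals. With (12), it yields
$$\mathbb E[\check\theta_D]=\mathbb E\big[P(z,\ \kappa_b*\pi-\pi,\ \kappa_b*\sigma)\big]+\mathcal O(b^{-C}n^{-H})=\mathbb E\big[P(z,0,\sigma)\big]+\mathcal O(b^{-C}n^{-H}).$$

Now use the expansion (12) at $(z,0,\sigma)$. Up to $\mathcal O(n^{-H})$, the last expectation equals that of $\Psi\{\pi(\theta_0)+z;\pi,\sigma\}$ on the event $|z|\le\eta_0$. A Taylor expansion in $z$, with remainder $\mathcal O(|z|^{2H})$, turns this into
$$\{(I+\mathcal D)\Psi\}\{\pi(\theta_0)\}+\mathcal O(n^{-H})=\theta_0-\{(-\mathcal D)^H\pi^{-1}\}\{\pi(\theta_0)\}+\mathcal O(n^{-H}).$$
By Assumption 3, each factor $\mathcal D$ contributes $\mathcal O(1/n)$. The bias of $\check\theta_D$ is therefore $\mathcal O(n^{-H+C\zeta})$. Choose $\zeta$ so that $C\zeta\le\min(\varepsilon,1/4)$ for the largest exponent $C$ in this appendix.

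**Variance.** Stop the expansion after its linear terms, and put the terms in $\tilde\sigma_S$ into the remainder. This gives
$$\big\|\tilde T_S-\theta_0-K^{-1}\{z-(\kappa_b*\bar v_S)(\theta_0)\}\big\|_{L^2}=\mathcal O(b^{-C}n^{-1})=o(n^{-1/2}).$$
Under the additional condition,
$$\big\|(\kappa_b*\bar v_S)(\theta_0)-\bar v_S(\theta_0)\big\|_{L^2}=\mathcal O\big\{n^{-1/2}(b+n^{-1})^{1/2}\big\}=o(n^{-1/2}).$$
Applying $\mathcal J$, we obtain $\check\theta_D=\theta_0+K^{-1}\{v_0(\theta_0)-\bar v(\theta_0)\}+o(n^{-1/2})$ in $L^2$. The linear term has variance $(1+1/H)\Sigma_n$, which proves the second claim. ∎
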